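# What does the Diffusion Maps embedding look like beyond its reach?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\varphi:M\to\mathbb R^m$ be the almost isometric Diffusion Maps embedding of a closed connected Riemannian manifold, with diffusion time $t$. We determine the topology of the neighborhoods of $\varphi(M)$ far past its reach. For small $t$ and large finite $m$, the critical values of the distance to $\varphi(M)$ cluster at the universal radii $R(k)=2\sqrt{t(1-1/k)}$, $k=2,3,\dots$. For $r$ between the clusters at $R(k)$ and $R(k+1)$,
$$\{z:\operatorname{dist}(z,\varphi(M))<r\}\ \simeq\ \mathcal B_k(M),$$
the space of probability measures on $M$ with at most $k$ atoms. This holds for all $k$ up to order $(t\log(1/t))^{-1/2}$, the order at which the clustering breaks down on flat tori. In particular, the weak feature size of $\varphi(M)$ is asymptotic to $\sqrt{2t}$ for every $M$. The metric first enters through a scalar curvature correction, which we compute. The same homotopy types occur for Čech complexes of the embedded sample.

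## 1 Introduction

Diffusion Maps (DM) [2] represents a manifold $M$ by its weighted Laplace eigenfunctions. For small diffusion time this is an almost isometric embedding $\varphi$ [3], even with finitely many coordinates [4]. Bo and Meilă [1] studied the image $\varphi(M)$ as a subset of Euclidean space. They considered its medial axis and weak feature size, and bounded its reach from below under an additional inequality on the heat kernel constants. For the unweighted eigenfunction embedding, Feng, Yao and Adler [5] proved that the reach has a universal limit.

These results describe the neighborhoods of the image that are thin enough to be tubes. Persistent homology uses neighborhoods of every radius, so we ask what happens after the tube is gone. Where are the other critical values of the distance to $\varphi(M)$, and which spaces appear between them?

Such questions can rarely be answered for a given manifold. The circle is the main example for which a long sequence of homotopy types is known [7]. We show that after DM there is an answer for every closed manifold, and that to leading order it does not depend on the metric.

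The radii are easy to guess. Points of $M$ at distance much larger than $\sqrt t$ are mapped to almost orthogonal vectors of length about $2\sqrt t$. Any $k$ of these span an almost regular simplex of circumradius $2\sqrt{t(1-1/k)}$. However, $\varphi(M)$ also contains subsets of every intermediate circumradius, and the work lies in showing that they contribute nothing.

Section 2 gives the setting. In Section 3 we locate the critical values (Theorems 6 and 7). In Section 4 we identify the homotopy types (Theorem 9) and discuss related work. Section 5 treats finite samples (Theorem 11). The appendix contains two technical proofs and the sharpness examples.

## 2 Background and assumptions

### 2.1 The Diffusion Map and its offsets

Throughout, $M$ is a smooth, closed, connected Riemannian manifold of dimension $d\ge1$, with geodesic distance $d_M$ and scalar curvature $S$. The eigenvalues of $-\Delta$ are $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $e_i$. As in [1, 4],
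$$\varphi(x)=(2t)^{\frac{d+2}4}\sqrt2\,(4\pi)^{\frac d4}\big(e^{-\lambda_1t}e_1(x),\dots,e^{-\lambda_mt}e_m(x)\big).$$
We measure lengths in the unit $\sigma=2\sqrt t$ and write
$$\Phi=\varphi/\sigma,\qquad Y=\Phi(M),\qquad \rho=d_M/\sigma,\qquad G=e^{-\rho^2/2},\qquad D(x,y)=\tfrac12|\Phi(x)-\Phi(y)|^2 .$$
The letters $c,C$ denote positive constants depending only on $M$.

**Definition 1 (Offsets and critical levels).** For a compact $Z\subset\mathbb R^m$ and $s>1$, the *offset at level $s$* is
$$Z_s=\{z:\operatorname{dist}(z,Z)^2<1-1/s\}.$$
A point $z\notin Z$ is *critical* if it lies in the convex hull of its nearest points in $Z$. If also $\operatorname{dist}(z,Z)^2=1-1/s$, we call $s$ a *critical level*. The *weak feature size* $\tau_{\rm wfs}(Z)$ is the infimum of $\operatorname{dist}(z,Z)$ over all critical points.

Thus $\sigma Y_s$ is the neighborhood of $\varphi(M)$ of radius
$$R(s)=2\sqrt{t(1-1/s)}.$$

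**Definition 2 (Barycenter spaces [9, 10]).** For compact $J\subset M$, let $\mathcal P(J)$ be the probability measures on $J$ with the weak topology. Let $\mathcal B_k(J)$ be the subspace of measures supported on at most $k$ points.

For $\mu\in\mathcal P(M)$, put $\beta(\mu)=\int\Phi\,d\mu$ and $V(\mu)=\iint D\,d\mu\,d\mu$. These are the mean and variance of $\Phi$, so
$$\int|\Phi-z|^2d\mu=V(\mu)+|z-\beta(\mu)|^2\qquad(z\in\mathbb R^m).\tag{1}$$
Taking $z=\beta(\mu)$ and $z=\Phi(x)$ gives
$$\operatorname{dist}(\beta(\mu),Y)^2\le V(\mu),\qquad F_\mu(x):=\int D(x,y)\,d\mu(y)=\frac{V(\mu)+|\Phi(x)-\beta(\mu)|^2}2.\tag{2}$$

### 2.2 Standard results

Let $X_p=\nabla\big(d_M(p,\cdot)^2/2\big)$. Fix $r_0>0$ so small that $8r_0$ is less than the injectivity radius, closed balls of radius at most $r_0$ are geodesically convex, and
$$\langle\nabla_vX_p,v\rangle\ge\tfrac12|v|^2\quad\text{on }\bar B(p,2r_0)\text{ for every }p.\tag{3}$$

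**Heat kernel expansion** [11, Theorem 2.30]. Let $K$ be the heat kernel. For $0<t\le1$, the Minakshisundaram–Pleijel expansion gives
$$(8\pi t)^{d/2}K(2t,\cdot,\cdot)=GA+O_{C^4(M\times M)}(t^2),\qquad A=a_0+ta_1+t^2a_{2,t}.\tag{4}$$
The coefficients are smooth and supported in $\{d_M<8r_0\}$, and $a_{2,t}$ is bounded in $C^4$. The first two satisfy $a_0=1+O(d_M^2)$ and $a_1(x,x)=S(x)/3$. Decreasing $r_0$, we may assume $a_0\ge3/4$ on $\{d_M\le2r_0\}$.

**Isotopy lemma** [12, 13]. If a compact set $Z$ has no critical level in $[s,s']\subset(1,\infty)$, then $Z_s\subset Z_{s'}$ is a homotopy equivalence.

**Carrier lemma** [14, Lemma 10.1]. Assign to each simplex $\alpha$ of a simplicial complex a contractible subspace $T(\alpha)$ of a fixed space, preserving inclusions. Then there is a continuous map on the complex that is *carried* by $T$, meaning that it sends each $\alpha$ into $T(\alpha)$. Any two such maps are homotopic. Both statements follow by extension over skeleta, so the complex may be infinite.

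### 2.3 Assumptions

Fix an integer $N\ge2$, the highest level to be described, and a tolerance $0<\delta\le1/4$. Put $\Lambda=\log(N/\delta)$. Below, $C_0$ is a sufficiently large constant depending only on $M$. The generic constants $c,C$ do not depend on $C_0$.

**Assumption 1 (Diffusion time).** $\ t\le \delta/(C_0N^2\Lambda)$.

For fixed $\delta$, this allows $N$ to be of order $(t\log(1/t))^{-1/2}$.

**Assumption 2 (Embedding dimension).** $\ t\lambda_{m+1}\ge C_0\Lambda$.

By Weyl's law, this holds with $m$ of order $(\Lambda/t)^{d/2}$. No spectral gap is required.

### 2.4 Direct consequences of the assumptions

We will use the error terms
$$\eta=t+e^{-t\lambda_{m+1}},\qquad \epsilon=t^2+e^{-t\lambda_{m+1}},\qquad \gamma_0=\delta^2/(C_0N^6\Lambda).$$

**Lemma 1.** Let $L^2=2\sqrt{C_0}\,\Lambda$. As $C_0\to\infty$, the quantities
$$NL\sigma,\qquad \frac{N^2}{\delta}\big(\eta+e^{-L^2/2}+\gamma_0\big),\qquad \frac{N^3L}\delta\big(t^{3/2}+\epsilon+Le^{-L^2/2}+\sqrt{\gamma_0}\big)$$
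tend to $0$, uniformly over all $N,\delta,t,m$ satisfying Assumptions 1 and 2.

*Proof.* We have $(NL\sigma)^2\le8\delta/\sqrt{C_0}$ and $N^2t\le\delta/C_0$. These also control $N^3Lt^{3/2}=(N^2t)(NL\sigma)/2$. Next, $N^3L\sqrt{\gamma_0}=\sqrt2\,\delta C_0^{-1/4}$. Both exponentials are at most $e^{-\sqrt{C_0}\Lambda}$, while $N^3/\delta\le e^{3\Lambda}$ and $\Lambda\ge2$. ∎

## 3 Critical points of the distance to $\varphi(M)$

We represent a critical point by a measure on $M$. We then show that this measure consists of tight clusters of almost equal mass, and that the level counts the clusters.

### 3.1 Bounds on the diffusion distance

For a vector field $X$ on $M$, let $\tilde X$ be the field $(X(x),X(y))$ on $M\times M$.

**Lemma 2.** If $\eta\le c$, then
$$D=1+\tfrac t6\big(S(x)+S(y)\big)-GA+T,\qquad |T|+\sigma|\nabla T|\le C\epsilon,\tag{5}$$
and the following hold.

(a) $|D-(1-G)|\le C_1\eta$, with $C_1=C_1(M)$.

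(b) If $\rho(x,y)\ge L\ge2$, then $\sigma|\nabla D(x,y)|\le C(t^{3/2}+\epsilon+Le^{-L^2/2})$.

(c) If $x,y\in\bar B(p,b)$ with $b\le r_0$, then $\tilde X_pD\ge\frac18\rho^2G-C(b/\sigma)(t^{3/2}+\epsilon)$ at $(x,y)$.

(d) $|\Phi|+\sigma|d\Phi|+\sigma^2|\nabla^2\Phi|\le C$. The map $\Phi$ is an embedding, and $Y$ has no critical level in $(1,1+c)$.

*Proof.* Differentiating (4) $j$ times in each variable on the diagonal gives
$$\sum_ie^{-2\lambda_it}|\nabla^je_i|^2\le Ct^{-d/2-j},\qquad j=0,1,2.$$
This proves the bounds in (d). Applied at time $t/2$, it also bounds the part of the sum with $i>m$ by $Ce^{-t\lambda_{m+1}}t^{-d/2-j}$.

Let $H(x,y)=(8\pi t)^{d/2}\sum_{i=0}^me^{-2\lambda_it}e_i(x)e_i(y)$. By (4) and Cauchy–Schwarz,
$$H=GA+T_0,\qquad |T_0|+\sigma|\nabla T_0|+\sigma^2|\nabla_x\nabla_yT_0|\le C\epsilon .$$
Since $e_0$ is constant, $D=\frac12H(x,x)+\frac12H(y,y)-H(x,y)$, and (5) follows. Part (a) follows from $G|A-1|\le CG(\sigma^2\rho^2+t)\le Ct$. Part (b) follows from $\sigma|\nabla(GA)|\le C(1+\rho)G$.

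For (c), the minimizing geodesic $\xi:[0,1]\to M$ from $x$ to $y$ stays in $\bar B(p,b)$. The first variation formula reads
$$\tilde X(d_M^2/2)=\int_0^1\langle\nabla_{\dot\xi}X,\dot\xi\rangle.\tag{6}$$
With (3) and $A\ge1/2$, it gives $-A\,\tilde X_pG\ge\frac14\rho^2G$.

In coordinates, $a_0-1=\sum h_{ij}(x,y)(x_i-y_i)(x_j-y_j)$ with smooth $h_{ij}$, and $\tilde X(x_i-y_i)=O(d_M)$ for any field $X$ bounded in $C^1$. Hence $G|\tilde X_pa_0|\le Ct\rho^2G\le\frac18\rho^2G$. Since $|X_p|\le b$, the remaining terms in (5) contribute $O(bt+b\epsilon/\sigma)$. This proves (c).

It remains to finish (d). For a unit vector $v$, differentiating $H$ once in each variable gives $|d\Phi(v)|^2=\sigma^{-2}(1+O(\eta))$. Let $u=\Phi(y)-\Phi(x)$. If $\rho(x,y)\le c_1$ with $c_1$ small, Taylor's formula gives $|u|\ge\rho/4$ and $\operatorname{dist}(u,d\Phi(T_xM))\le C\rho^2$. If $\rho\ge c_1$, then (a) gives $|u|\ge c$. So $\Phi$ is an embedding, and for all $x,y$,
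$$\operatorname{dist}(u,d\Phi(T_xM))\le C|u|^2.$$
A critical point $z$ at distance $r$ from $Y$ has two distinct nearest points $\Phi(x),\Phi(y)$. The vector $z-\Phi(x)$ is normal to $Y$, so $|u|^2=2\langle z-\Phi(x),u\rangle\le Cr|u|^2$. Hence $r\ge c$. ∎

### 3.2 Concentration of critical measures

To cover samples as well, we allow a small error.

**Definition 3.** A finitely supported $\mu\in\mathcal P(M)$ is *$\gamma$-critical at level $s$* if $F_\mu\ge1-1/s-\gamma$ on $M$ and $F_\mu\le1-1/s+\gamma$ on $\operatorname{supp}\mu$.

**Lemma 3.** Let $Z$ be compact, with Hausdorff distance $d_H(Z,Y)\le\gamma\le1$. If $z$ is a critical point of $Z$ at level $s$, there is an $8\gamma$-critical measure $\mu$ at level $s$ with $|\beta(\mu)-z|\le\gamma$.

*Proof.* Put $r^2=1-1/s$, and write $z=\sum w_iz_i$ as a convex combination of nearest points. Choose $x_i$ with $|\Phi(x_i)-z_i|\le\gamma$, and set $\mu=\sum w_i\delta_{x_i}$. Then $|\beta(\mu)-z|\le\gamma$, so $|\Phi-\beta(\mu)|$ is at least $r-2\gamma$ on $M$ and at most $r+2\gamma$ on the support. Its square is therefore at least $r^2-8\gamma$ on $M$ and at most $r^2+8\gamma$ on the support. In particular $|V(\mu)-r^2|\le8\gamma$. Now apply (2). ∎

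Given such a measure, define
$$\nu=s\mu,\qquad U(x)=\int G(x,y)\,d\nu(y),\qquad q(x)=\int(\rho^2G)(x,y)\,d\nu(y),\qquad Q=\int q\,d\nu .$$
The function $\rho^2G$ is small for very close pairs and for very distant pairs. Thus $Q$ measures the mass of pairs at intermediate distance.

**Lemma 4.** Let $L\ge2$, $\ell=L\sigma$ and $\zeta=C_1\eta+e^{-L^2/2}$. Suppose that $\eta\le c$, $2N\ell\le r_0$ and $\zeta+3\gamma\le1/(2N^2)$. If $\mu$ is $\gamma$-critical at a level $s\le N$, then $|U-1|\le N(C_1\eta+\gamma)\le1/2$ on $\operatorname{supp}\mu$, and
$$Q\le CN^3L\big(t^{3/2}+\epsilon+Le^{-L^2/2}+\sqrt\gamma\big).$$

*Proof.* The bound on $U$ follows from Definition 3 and Lemma 2(a).

We first show that the support contains no $N+1$ points at mutual distance at least $\ell$. Otherwise let $\mu'$ be uniform on such points. By Lemma 2(a), $V(\mu')\ge1-\frac1{N+1}-\zeta$. On the other hand, $V(\mu)=\int F_\mu\,d\mu\ge1-1/s-\gamma$, so (1) and (2) give
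$$V(\mu')\le\int|\Phi-\beta(\mu)|^2d\mu'=\int\big(2F_\mu-V(\mu)\big)\,d\mu'\le1-\frac1N+3\gamma .$$
This contradicts $\zeta+3\gamma<1/(N(N+1))$.

Join two points of the support when their distance is less than $\ell$. Alternate vertices of a shortest path in this graph are at mutual distance at least $\ell$, so the path has at most $2N$ vertices. Each component therefore lies within $b=2N\ell$ of any of its points. Choose a point $p$ in each component, and let $X=X_p$ on that component. This field dilates all the components at once.

For $x,y$ in the same component, apply Lemma 2(c). For $x,y$ in different components, apply Lemma 2(b) together with $\rho^2G\le L^2e^{-L^2/2}$. Since $b/\sigma=2NL$, in both cases
$$\tilde XD\ge\tfrac18\rho^2G-CNL\big(t^{3/2}+\epsilon+Le^{-L^2/2}\big).\tag{7}$$

By (2) and Lemma 2(d), $|\nabla^2F_\mu|\le C/\sigma^2$. On the support, $F_\mu$ is within $2\gamma$ of its minimum. Taylor's formula along geodesics then gives $|\nabla F_\mu|\le C\sqrt\gamma/\sigma$ there. Consequently
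$$\iint\tilde XD\,d\mu\,d\mu=2\int XF_\mu\,d\mu\le CNL\sqrt\gamma .$$
Integrate (7) and multiply by $s^2\le N^2$. ∎

The next lemma extracts an integer from the smallness of $Q$. It is proved in Appendix A.1.

**Lemma 5.** Suppose that $1/2\le U\le2$ on $\operatorname{supp}\nu$ and $Q\le e^{-13}/8$. Then the support splits into sets $\Gamma_0,\Gamma_1,\dots,\Gamma_k$ such that $\operatorname{diam}\Gamma_j\le2\sigma$ and $\nu(\Gamma_j)\ge1/8$ for $j\ge1$, and
$$\nu(\Gamma_0)+\sum_{j=1}^k\Big|\int_{\Gamma_j}\frac{d\nu}U-1\Big|\le CQ .$$
In particular, $|\int U^{-1}d\nu-k|\le CQ$.

### 3.3 Estimation of the critical radii

**Theorem 6 (Critical levels are almost integers).** Under Assumptions 1 and 2, every critical level $s\le N$ of $Y$ is within $\delta/2$ of an integer $k\ge2$. If $Z$ is compact and $d_H(Z,Y)\le\gamma_0$, every critical level $s\le N$ of $Z$ is within $\delta/2$ of an integer.

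*Proof.* Take $L$ as in Lemma 1. For large $C_0$, Lemmas 3, 4 and 5 apply in turn. Since $\nu$ has mass $s$,
$$|s-k|\le\int|1-U^{-1}|\,d\nu+CQ\le CN^2(\eta+\gamma_0)+CQ .$$
By Lemmas 1 and 4, the right side is an arbitrarily small multiple of $\delta$ once $C_0$ is large. For $Z=Y$, Lemma 2(d) then excludes $k=1$. ∎

The geometry of $M$ appears at the next order.

**Theorem 7 (Curvature correction).** Fix $k\ge2$, and let $t\to0$ with $t\lambda_{m+1}\ge2\log(1/t)$. Let $z=z_t$ be any critical point of $Y$ with level $s\in[k-\frac12,k+\frac12]$. Then there are points $x_1,\dots,x_k\in M$, depending on $t$, such that
$$\Big|z-\frac1k\sum_{j}\Phi(x_j)\Big|\to0,\qquad |\nabla S(x_j)|\to0,$$
and the critical radius satisfies
$$R(s)^2=4t\Big(1-\frac1k\Big)\Big(1+\frac t{3k}\sum_{j=1}^kS(x_j)+o(t)\Big).$$

*Proof.* Apply Lemmas 3–5 with $\gamma=0$, $N=k+1$ and $L^2=6\log(1/t)$. Then $z=\beta(\mu)$, $\epsilon\le2t^2$, $Q=o(t)$, and $U=1+O(t)$ on the support. As in Theorem 6, $s$ differs by $o(1)$ from the number of clusters. So there are $k$ clusters, $s\to k$, and $\nu(\Gamma_j)\to1$ for $j\ge1$.

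Let $x_j$ minimize $q$ on $\Gamma_j$. Then $q(x_j)\le8Q$, and hence $\int_{\Gamma_j}\rho(x_j,\cdot)^2d\nu\le CQ$. Since $|\Phi(x)-\Phi(y)|\le C\rho(x,y)$, the first claim follows. Also $\bar S:=\int S\,d\mu=\frac1k\sum_jS(x_j)+o(1)$.

On the support, $\int(1-D(x,y))\,d\nu(y)=1$. Insert (5) and the expansion $GA=G\,(1+\frac t3S(x))+O(t\rho^2G+t^{3/2})$ to get
$$\frac1{U(x)}=1+\frac t3S(x)-\frac{st}6\big(S(x)+\bar S\big)+O\big(tq(x)+t^{3/2}\big).$$
Integrating against $\nu$ and using Lemma 5 gives $s=k+\frac t3k(k-1)\bar S+o(t)$. This is equivalent to the formula for $R(s)^2$.

Finally, take $X=\nabla S$. By (5), (6) and the estimate for $\tilde Xa_0$ in the proof of Lemma 2,
$$\tilde XD=\tfrac t6\big(|\nabla S(x)|^2+|\nabla S(y)|^2\big)-\tfrac t3G\,|\nabla S(x)|^2+O(\rho^2G+t^{3/2}).$$
The left side integrates to zero against $\nu\otimes\nu$, because $\nabla F_\mu=0$ on the support. Thus $\int(s-U)|\nabla S|^2d\nu=O(Q/t+t^{1/2})\to0$. Since $s-U\to k-1\ge1$ and the clusters shrink, $|\nabla S(x_j)|\to0$. ∎

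## 4 Homotopy type of the offsets

In this section Assumptions 1 and 2 hold, $L$ is as in Lemma 1, and $\ell,\zeta$ are as in Lemma 4. By Lemma 1 we may assume $2N\ell\le r_0$ and $\zeta\le\delta/(4N^2)$. Define
$$g=\frac{(G-e^{-L^2/2})_+}{1-e^{-L^2/2}},\qquad E(\mu)=\iint g\,d\mu\,d\mu .$$
The kernel $g$ is a continuous nonincreasing function of $d_M$. It equals $1$ on the diagonal and vanishes for $d_M\ge\ell$. Since $0\le G-g\le e^{-L^2/2}$,
$$|D-(1-g)|\le\zeta,\qquad |V-(1-E)|\le\zeta .\tag{8}$$
On $\mathcal B_j(M)$ the diagonal terms alone give $E\ge1/j$. So (2) and (8) imply
$$\beta(\mathcal B_j(M))\subset Y_{j+\delta}\qquad(1\le j\le N).\tag{9}$$

### 4.1 Hulls of thin sets

Fix $1\le k<N$. Call a nonempty set $W\subset M$ *thin* if it is covered by $k$ open balls of radius $\ell$. Call $J\subset M$ *admissible* if it is a finite union of compact geodesically convex *pieces*, each of diameter at most $2r_0$, at mutual distance at least $2\ell$. Put
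$$\mathcal P^+(J)=\{\mu\in\mathcal P(J):E(\mu)>1/(k+\tfrac12)\}\supset\mathcal B_k(J).$$

**Lemma 8.** Every thin set $W$ lies in a smallest admissible set $\widehat W$, and this set has at most $k$ pieces. Both $\mathcal B_k(\widehat W)$ and $\mathcal P^+(\widehat W)$ are contractible.

*Proof.* Start with $k$ closed balls of radius $\ell$ covering $W$. Suppose two balls of radii $b,b'$ are less than $2\ell$ apart. Then they lie in one ball of radius $b+b'+\ell$, centered on a geodesic between their centers, and we replace them by it. After at most $k-1$ such steps the balls are at mutual distance at least $2\ell$, and their radii sum to less than $2k\ell\le r_0$. So some admissible set contains $W$.

Call two points of $W$ equivalent if they lie in the same piece of every admissible set containing $W$. Points less than $2\ell$ apart are equivalent, so there are at most $k$ classes. For each class, intersect the pieces containing it over all admissible supersets of $W$. These intersections are compact and convex. Any two of them are at least $2\ell$ apart, because some admissible superset separates the two classes. Their union is $\widehat W$.

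Choose a point $p$ in each piece, and on that piece set $c_u(x)=\exp_p(u\exp_p^{-1}x)$ for $0\le u\le1$. For $u>0$ this is the flow of $-X_p$ at time $\log(1/u)$. By convexity and (3), $c_u$ preserves the piece and does not increase distances within it. Since $g$ vanishes between different pieces, $g(c_ux,c_uy)\ge g(x,y)$ on $\widehat W\times\widehat W$.

Pushing forward by $c_u$ therefore preserves both $\mathcal B_k(\widehat W)$ and $\mathcal P^+(\widehat W)$. It deforms each of them onto the simplex of measures on the chosen points. This simplex lies in both spaces, because there are at most $k$ chosen points. ∎

By minimality, $W\subset W'$ implies $\widehat W\subset\widehat{W'}$. Hulls can therefore be used as carriers.

### 4.2 The main theorem

Let $I_1=(1,2-\delta]$ and $I_k=[k+\delta,k+1-\delta]$ for $k\ge2$.

**Theorem 9 (Offsets are barycenter spaces).** Under Assumptions 1 and 2, let $1\le k<N$ and $s\in I_k$. Then
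$$\beta:\mathcal B_k(M)\to Y_s,\qquad\sum_iw_i\delta_{x_i}\mapsto\sum_iw_i\Phi(x_i),$$
is a homotopy equivalence. The inclusion $Y_s\subset Y_{s'}$ is a homotopy equivalence if $s\le s'\in I_k$, and is null-homotopic if $s'\ge k+1+\delta$.

*Proof.* The map takes values in $Y_s$ by (9), or trivially if $k=1$. By Theorem 6 and the isotopy lemma, inclusions within $I_k$ are homotopy equivalences. Put $s_1=k+\frac13$ and $s_2=k+\frac23$. It suffices to construct a homotopy inverse of $\beta:\mathcal B_k(M)\to Y_{s_1}$. Since $\zeta\le1/(16N^2)$,
$$\frac1{s_1}-\zeta>\frac1{k+\frac12}>\frac1{s_2}+\zeta .\tag{10}$$

*Step 1: construction of the inverse.* Let $\mathcal C$ be the simplicial complex of finite nonempty sets $\alpha\subset M$ such that $\mathcal P(\alpha)\subset\mathcal P^+(M)$. Let $\iota:|\mathcal C|\to\mathcal P^+(M)$ be the continuous map that reads barycentric coordinates as a measure.

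The uniform measure on $k+1$ points at mutual distance at least $\ell$ has $E=1/(k+1)$, so no simplex of $\mathcal C$ contains such points. Taking a maximal $\ell$-separated subset shows that every simplex is thin. By Lemma 8 and the carrier lemma, there is a map
$$f:|\mathcal C|\to\mathcal B_k(M)\quad\text{carried by}\quad\alpha\mapsto\mathcal B_k(\widehat\alpha).$$

The open balls of radius $\sqrt{1-1/s_1}$ about the points $\Phi(x)$ cover $Y_{s_1}$. Take a subordinate locally finite partition of unity $(\psi_x)$, and set $\pi(z)=\sum_x\psi_x(z)\delta_x$. By (1), every measure on the support of $\pi(z)$ has $V<1-1/s_1$. By (8) and (10), this support is a simplex of $\mathcal C$. So $\pi:Y_{s_1}\to|\mathcal C|$ is well defined and continuous. We claim that $f\pi$ is a homotopy inverse of $\beta$.

*Step 2: $\beta f\pi\simeq\mathrm{id}$.* As maps into $\mathcal P^+(M)$, both $f$ and $\iota$ are carried by $\alpha\mapsto\mathcal P^+(\widehat\alpha)$, so they are homotopic. By (2), (8) and (10), $\beta$ maps $\mathcal P^+(M)$ into $Y_{s_2}$. Hence $\beta f\pi\simeq\beta\iota\pi$ in $Y_{s_2}$.

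If $z'$ lies on the segment from $z$ to $\beta\iota\pi(z)$, then (1) gives
$$\int|\Phi-z'|^2d\pi(z)\le\int|\Phi-z|^2d\pi(z)<1-1/s_1,$$
so $z'\in Y_{s_1}$. Thus, with $i:Y_{s_1}\to Y_{s_2}$ the inclusion, $i\beta f\pi\simeq i$. Since $i$ is a homotopy equivalence, $\beta f\pi\simeq\mathrm{id}$.

*Step 3: $f\pi\beta\simeq\mathrm{id}$.* Weakly close measures can have very different supports, so we first discard isolated light atoms. For $\mu\in\mathcal B_k(M)$, put
$$w_\mu(x)=\int g(x,y)\,d\mu(y),\qquad W_\mu=\Big\{w_\mu>\frac1{2k}\Big\}.$$
Let $\theta(\mu)$ be the measure $(w_\mu-\frac1{2k})_+\,\mu$, normalized to have mass one. It is defined because $w_\mu\ge1/k$ at a heaviest atom. The map $\mu\mapsto w_\mu$ is continuous into $C(M)$, so $\theta$ is continuous. Since $\operatorname{supp}\theta(\mu)\subset\operatorname{supp}\mu$, the linear homotopy gives $\theta\simeq\mathrm{id}$ within $\mathcal B_k(M)$.

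Both $\theta(\mu)$ and $\pi\beta(\mu)$ are supported in $W_\mu$. For the latter, if $|\Phi(x)-\beta(\mu)|^2<1-1/s_1$, then (2) and (8) give
$$2(1-w_\mu(x)-\zeta)\le2F_\mu(x)<\Big(1-\frac1k+\zeta\Big)+\Big(1-\frac1{s_1}\Big).$$
Hence $2w_\mu(x)>1/k+1/s_1-3\zeta>1/k$.

The space $\mathcal B_k(M)$ is a compact polyhedron (Lemma A.1). Triangulate it so finely that $\|w_\mu-w_{\mu'}\|_\infty<1/(2k)$ whenever $\mu,\mu'$ lie in one closed simplex $\omega$. Put $W(\omega)=\bigcup_{\mu\in\omega}W_\mu$. For any $\mu_0\in\omega$, we have $w_{\mu_0}>0$ on $W(\omega)$. So $W(\omega)$ is covered by the open $\ell$-balls about the atoms of $\mu_0$, and is thin.

Both $\theta$ and $f\pi\beta$ are now carried by $\omega\mapsto\mathcal B_k(\widehat{W(\omega)})$. Therefore $f\pi\beta\simeq\theta\simeq\mathrm{id}$.

*Step 4: passing an integer.* Fix $p\in M$. The homotopy $(1-u)\mu+u\delta_p$ contracts $\mathcal B_k(M)$ inside $\mathcal B_{k+1}(M)$. By (9), $\beta:\mathcal B_k(M)\to Y_{s'}$ is null-homotopic for $s'\ge k+1+\delta$. Since $\beta:\mathcal B_k(M)\to Y_s$ is a homotopy equivalence, the inclusion $Y_s\subset Y_{s'}$ is null-homotopic too. ∎

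**Corollary 10.** Under Assumptions 1 and 2, the following hold.

(a) Each interval $[k-\delta,k+\delta]$ with $2\le k\le N$ contains a critical level of $Y$.

(b) Over any field and for $k<N$, exactly $\dim\tilde H_j(\mathcal B_k(M))$ bars of the reduced degree $j$ barcode of $(Y_s)$ meet $I_k$. Each of them covers $I_k$ and meets no other $I_{k'}$.

Moreover, whenever $t\to0$ and $t\lambda_{m+1}\to\infty$,
$$\tau_{\rm wfs}(\varphi(M))=(1+o(1))\sqrt{2t}.$$

*Proof.* If (a) failed, the inclusion $Y_{k-\delta}\subset Y_{k+\delta}$ would be a null-homotopic homotopy equivalence. Then $\mathcal B_{k-1}(M)$ would be contractible, contrary to Lemma A.1. Part (b) is Theorem 9 in homology. For the last claim take $N=2$ and $\delta$ arbitrarily small. By Theorem 6 and (a), the smallest critical level tends to $2$, and $R(2)=\sqrt{2t}$. ∎

Kallel and Karoui [10, Theorems 1.1 and 1.3] proved that $\Sigma\mathcal B_k(M)\simeq(\Sigma M)^{\wedge k}/\mathfrak S_k$, where $\Sigma$ denotes suspension. Their computations make Theorem 9 explicit in the following cases.

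- For the circle, the successive offsets are $S^1,S^3,S^5,\dots$.
- For any metric on $S^d$, the offset between the clusters at $\sqrt{2t}$ and $\sqrt{8t/3}$ is $\Sigma^{d+1}\mathbb{RP}^d$.
- For an orientable surface of genus $h$, the offset in that range has rational Betti numbers $b_3=2h^2+h$ and $b_4=2h$.

### 4.3 Related results

The closest results on the extrinsic geometry of spectral embeddings concern curvature [6] or the reach [1, 5]. In our normalization, the lower bound of [1] for the bottleneck radius is asymptotic to $\frac12\sqrt{2t}$ and requires their condition $(*)$. For each fixed manifold, Corollary 10 gives the exact asymptotics of the weak feature size without that condition.

Adamaszek and Adams [7] found the sequence of odd spheres in the Vietoris–Rips and Čech complexes of the geodesic circle. Adams, Mémoli, Moy and Wang [8] studied sublevel sets of the mean squared distance on spaces of measures, which is our functional $V$ up to a constant. They recover a submanifold at small scales, and treat round spheres at all scales, where the homotopy type changes only once. Our passage between offsets and measures by partitions of unity follows their approach. We know of no earlier description of an unbounded number of stages that applies to every closed manifold.

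Barycenter spaces and quantized energy levels are familiar from conformally invariant equations [9, 15], and Lemma 4 is modeled on the virial and Pohozaev identities. Lemma 8 combines ball merging, as used in Ginzburg–Landau theory [17], with the distance-decreasing contractions of Hausmann [16]. The interleaving argument in the next section is standard in geometric inference [13].

## 5 The offsets of a finite sample

**Theorem 11.** Under Assumptions 1 and 2, let $\mathbb Y\subset\mathbb R^m$ be finite, with
$$d_H(\mathbb Y,\varphi(M))\le\frac{2\sqrt t\,\delta^2}{C_0N^6\Lambda}.$$
For $1\le k<N$ and $R(k+\delta)\le r\le R(k+1-\delta)$, the Čech complex of the open $r$-balls centered at $\mathbb Y$ is homotopy equivalent to $\mathcal B_k(M)$.

*Proof.* Put $Z=\mathbb Y/\sigma$, so that $d_H(Z,Y)\le\gamma_0$. By Theorem 6 and the isotopy lemma, all inclusions among the $Z_s$ with $s\in[k+\delta,k+1-\delta]$ are homotopy equivalences. We also have
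$$Z_{k+1/4}\subset Y_{k+1/3}\subset Z_{k+1/2}\subset Y_{k+2/3},$$
because consecutive radii differ by at least $1/(24N^2)>\gamma_0$. Both two-step compositions are homotopy equivalences. The middle inclusion thus has a left and a right homotopy inverse, so it is a homotopy equivalence. Theorem 9 and the nerve theorem finish the proof. ∎

### 5.1 Remarks/Discussion

**Remark 1.** Let $M$ be a Euclidean submanifold with simple spectrum, sampled i.i.d. from a smooth positive density. By [18], the DM algorithm of [1, Section 4] approximates $\varphi$ uniformly at the sample points, up to the signs of the coordinates, with error tending to zero in probability. The sample also becomes dense in $M$. For fixed $t,m$ satisfying our assumptions, Theorem 11 therefore applies to the output of the algorithm with probability tending to one.

**Remark 2.** Little of the filtration is left undescribed. Since $\max|\varphi|\le2\sqrt t\,(1+C\eta)$, the neighborhoods of larger radius are star-shaped. Theorem 9 covers all but a fraction $O(\delta+1/N)$ of the radii below this value.

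**Remark 3.** For fixed $\delta$, neither assumption can be weakened in order of magnitude in Theorem 6. Appendix A.3 shows this for $\delta=1/4$. Our constant $C_0$ depends on $M$ through $r_0$ and the bounds in (4). We do not claim that it is uniform over the class of manifolds considered in [1].

## 6 Conclusion

Beyond its reach, the DM embedding passes through the barycenter spaces $M,\mathcal B_2(M),\mathcal B_3(M),\dots$, changing near the radii $2\sqrt{t(1-1/k)}$. All reduced homology of $M$ dies near $\sqrt{2t}$, whatever the size of the cycles that carry it. The later stages are determined by the topology of $M$, and for fixed $k$ the metric shifts the transition only by a relative amount of order $t$.

## A Appendix

### A.1 Proof of Lemma 5

Let $c_0=e^{-13}$, and let $\Gamma_0$ be the part of the support where $q>c_0$. Then $\nu(\Gamma_0)\le Q/c_0\le1/8$. Call the other points of the support *good*. A good point $x$ satisfies
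$$\nu\{y:\rho(x,y)\le1\}\ge U(x)-q(x)\ge\tfrac14 .$$

Suppose good points $x,x'$ had $2<\rho(x,x')\le4$. This mass would then lie in $\{1\le\rho(x',\cdot)\le5\}$, giving $q(x')\ge\frac{25}4e^{-25/2}>c_0$, a contradiction. So $\rho\le2$ is an equivalence relation on good points. Let $\Gamma_1,\dots,\Gamma_k$ be its classes. Their masses satisfy $\nu_j\ge\frac14-\nu(\Gamma_0)\ge\frac18$.

We have $1-G\le4\rho^2G$ for $\rho\le2$, and $G\le\rho^2G$ for $\rho>2$. Hence, for $x\in\Gamma_j$ with $j\ge1$,
$$|U(x)-\nu_j|\le4q(x)+\int_{\Gamma_0}G(x,y)\,d\nu(y).$$
Integrating and using $U\le2$ gives
$$\sum_{j\ge1}\int_{\Gamma_j}|U-\nu_j|\,d\nu\le4Q+2\nu(\Gamma_0)\le CQ.$$
The lemma follows, since $|U^{-1}-\nu_j^{-1}|\le16|U-\nu_j|$ and $\int_{\Gamma_j}\nu_j^{-1}d\nu=1$. ∎

### A.2 Barycenter spaces

The following facts are known [9, 10]. We include a short proof.

**Lemma A.1.** $\mathcal B_k(M)$ is homeomorphic to a compact polyhedron and is not contractible.

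*Proof.* Identify $M$ with a finite polyhedron in a Euclidean space. By polynomial interpolation on $2k$ points, the moments of degree less than $2k$ separate the elements of $\mathcal B_k(M)$. They therefore identify $(\mathcal B_k,\mathcal B_{k-1})$ with a pair of compact semialgebraic sets, which can be triangulated. Here $\mathcal B_0=\emptyset$.

The difference $\mathcal B_k\setminus\mathcal B_{k-1}$ is a manifold of dimension $e=k(d+1)-1\ge1$, and $\dim\mathcal B_{k-1}\le e-2$. Therefore
$$H^e(\mathcal B_k;\mathbb Z_2)\cong H^e(\mathcal B_k,\mathcal B_{k-1};\mathbb Z_2)\cong H^e_c(\mathcal B_k\setminus\mathcal B_{k-1};\mathbb Z_2)\ne0.\qquad∎$$

### A.3 Example of the flat torus

Let $M=\mathbb R^d/\mathbb Z^d$, and choose $m$ with $\lambda_m<\lambda_{m+1}$. For $\xi\in\mathbb Z^d$, put $b_\xi=(8\pi t)^{d/2}e^{-8\pi^2t|\xi|^2}$ if $4\pi^2|\xi|^2\le\lambda_m$, and $b_\xi=0$ otherwise. Let $\mu$ be uniform on the $N$ points $(j/N,0,\dots,0)$. Then
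$$F_\mu(x)=\sum_\xi b_\xi-\sum_{N\mid\xi_1}b_\xi\cos(2\pi\xi\cdot x),$$
which is minimal at the atoms of $\mu$. By (2), their images are nearest points of $\beta(\mu)$. In both cases below, $\beta(\mu)$ is therefore a critical point of $Y$, with level $s$ given by
$$1-\frac1s=\sum_{N\nmid\xi_1}b_\xi .\tag{11}$$
Take $\delta=1/4$, so that $\Lambda=\log4N$.

*Diffusion time.* Let $t=\delta/(2N^2\Lambda)$, and let $m$ be arbitrary subject to $t\lambda_{m+1}\ge3\log N$. Removing the truncation changes (11) by $O(N^{-3})$, by the tail bound in the proof of Lemma 2. Poisson summation then gives
$$\frac1s=\frac1N\sum_{j\in\mathbb Z}e^{-j^2/(8tN^2)}+O(N^{-3})=\frac1N\Big(1+\frac1{2N}\Big)+O(N^{-3}).$$
So $s=N-\frac12+O(1/N)$. For large $N$, the conclusion of Theorem 6 fails if $C_0$ is replaced by $2$ in Assumption 1, however large $m$ is.

*Embedding dimension.* Fix $N$, and let $t\to0$ with $t\lambda_{m+1}\to a$. The right side of (11) is a Riemann sum converging to $(1-1/N)\,\mathbb P(\chi^2_d\le4a)$. Choose $a$ so that
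$$\mathbb P(\chi_d^2>4a)=\frac1{(N-1)(2N-1)}.$$
Then $s\to N-\frac12$, and $a\sim\log N$ for large $N$. So the order $\Lambda$ in Assumption 2 is needed, however small $t$ is.
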